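\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\def\x{{\bf x}}\def\y{{\bf y}}\def\z{{\bf z}}\def\a{{\bf a}}\def\b{{\bf b}}\def\c{{\bf c}}
\def\e{{\bf e}}\def\f{{\bf f}}\def\g{{\bf g}}\def\h{{\bf h}}\def\p{{\bf p}}
\def\u{{\bf u}}\def\v{{\bf v}}\def\w{{\bf w}}\def\1{{\bf 1}}
\def\mR{{\mathbb R}}\def\mE{{\mathbb E}}\def\mP{{\mathbb P}}
\def\hE{\hat{\mathbb E}}\def\hP{\hat{\mathbb P}}\def\ep{\varepsilon}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Strong random duality at the scale of the level spacing\\ for Gaussian binary programs of small constraint density}
\author{Claude}
\date{Autonomous unpublished manuscript}
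\maketitle

\centerline{{\bf Abstract}}\vspace*{0.1in}

We consider the program $\max\{\c^T\x: B\x\geq\b,\ \x\in\{0,1\}^n\}$ with standard Gaussian $\c$ and $B$. It has $1\leq m\leq\alpha_0n$ constraints, where $\alpha_0$ is a small constant. The right-hand sides are positive, at least of order $n/\sqrt m$, and away from the infeasibility threshold. Deterministic duality fails here, with a gap of order $m^2\log^2(n/m)/n$. We add two explicit convex constraints to the linear relaxation and prove that the resulting value differs from the integer optimum \emph{of the same instance} by $O(m\log(n/m)/n)$ in probability. This is the order of the spacing between the best and the second best integer values. If $m=o(n)$, the rescaled error is asymptotically standard Gumbel and the best values form a Poisson process. In the linear regime $m/n\to\alpha\in(0,\alpha_0]$, an optimum of order $n$ is thus determined to within $O(1)$. For equal right-hand sides we also obtain its limit from two scalar equations.

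\vspace*{0.2in}\noindent{\bf Index Terms: Random optimization problems; Random duality theory; Integer programming; TAP entropy}.

\section{Introduction}
\label{sec:intro}

The subject of this paper is the random linearly constrained program
\begin{equation}\label{eq:ip}
\xi=\max\big\{\c^T\x:\ B\x\geq\b,\ \x\in\{0,1\}^n\big\},
\end{equation}
where $\c\in\mR^n$ and $B\in\mR^{m\times n}$ have independent standard normal entries. Up to signs, it is the non-homogeneous program of Stojnic \cite[Section 3.1]{Sfl} with a linear objective over the cube. Put $\gamma=n/\sqrt{2\pi}$ and fix $\kappa\in(0,1/2)$. We always assume that the deterministic vector $\b$ satisfies
\begin{equation}\label{eq:b}
b_i\geq\kappa\gamma/\sqrt m\quad(1\leq i\leq m),\qquad \|\b\|\leq(1-\kappa)\gamma .
\end{equation}
For small $m/n$, the first condition makes nearly all constraints binding. The second keeps the program away from infeasibility, which sets in at $\|\b\|\approx\gamma$.

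Random duality theory (RDT) aims to find the value of a random program without solving it. This succeeds when deterministic duality is strong \cite{Sreg,TOH}. For the remaining problems, \cite{Sfl} proposes a hierarchy of lifted duals. That hierarchy rests on an assumed stationarity frame, and it describes the leading order of the mean value. We ask what replaces strong deterministic duality itself. Is there a \emph{convex} program, built from the same data, which has the same value as (\ref{eq:ip}), as far as the discreteness of (\ref{eq:ip}) allows?

We show that there is one when $m/n$ is below a small constant. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $q>0$, $\a\in[0,1]^n$ and $\z\in(0,\infty)^m$ set
\begin{gather}
\ell(q)=\min_{w\in\mR}\Big\{\log\Phi(q-w)+\frac{w^2}2\Big\},\qquad V(\a)=\sum_ja_j(1-a_j),\label{eq:ell}\\
H(\a)=-\sum_j\big(a_j\log a_j+(1-a_j)\log(1-a_j)\big),\qquad S(\a,\z)=H(\a)+\sum_{i=1}^m\ell\Big(\frac{z_i}{\sqrt{V(\a)}}\Big),\nonumber\\
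L=\log\frac nm,\qquad K=mL,\qquad \bar\beta=\frac{\pi^2\sqrt{\gamma^2-\|\b\|^2}}{3K},\qquad s_0=\frac12\log\Big(2\pi K\Big(1-\frac{\|\b\|^2}{\gamma^2}\Big)\Big).\nonumber
\end{gather}
The convex program is
\begin{equation}\label{eq:psi}
\psi=\max\big\{\c^T\a:\ \a\in[0,1]^n,\ \ \z=B\a-\b>0,\ \ V(\a)\geq m,\ \ S(\a,\z)\geq s_0\big\}.
\end{equation}
Under (\ref{eq:b}), and for $1\leq m\leq\alpha_0(\kappa)n$, we prove the following.
\begin{itemize}
\item The error $\xi-\psi$ is $O(K/n)$ in probability, and $K/n$ is the order of the spacing between the two best integer values (Theorem \ref{thm:main}(a)). The error of the linear relaxation is larger by a factor of order $K$ (Corollary \ref{cor:gap}).
\item If $m=o(n)$, then $\bar\beta(\xi-\psi)$ is asymptotically standard Gumbel, and the best values form a Poisson process (Theorem \ref{thm:main}(b)).
\item If $m/n\to\alpha>0$ and the $b_i$ are equal, then $\xi/n$ converges to a constant given by two scalar equations (Theorem \ref{thm:lin}).
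\end{itemize}

Earlier work on (\ref{eq:ip}) compares $\xi$ with the linear relaxation. For packing problems with fixed $m$, Lueker \cite{Lue} and Dyer and Frieze \cite{DF} bounded the gap by $O(\log^2n/n)$. For Gaussian data and $n\geq Cm^{4.5}$, Borst, Dadush, Huiberts and Tiwari \cite{BDHT} obtained $O(m^{2.5}(m+\log n)^2/n)$, without a lower bound on the $b_i$. They asked for a better dependence on the parameters. Other distributions are treated in \cite{BDM}.

The second line of related work concerns the binary perceptron. The function $S$ is the $0/1$ form of its Thouless--Anderson--Palmer (TAP) entropy \cite{TAP,Mez}. The idea that solutions end where the entropy vanishes is due to Krauth and M\'ezard \cite{KM}. Ding and Sun \cite{DS} and Huang \cite{Hua} confirmed it for the leading order of the capacity at zero margin, given numerical conditions. Variational formulas for the leading order of perceptron free energies are now available as well (see \cite{OAI} and the discussion in \cite{CM}). Finer results, such as \cite{BCP,ALS,SS,DGHL}, concern symmetric constraints, where the centering is deterministic. See also \cite{AAP} for integer points of random polytopes. In (\ref{eq:ip}) the centering has to depend on the instance.

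Several of our tools are borrowed. Counting integer points through a maximum entropy program goes back to Barvinok and Hartigan \cite{BH}. Conditioning on a TAP solution is used in \cite{DS,FMM,Hua}. Our treatment of the linear regime is a form of small subgraph conditioning \cite{Jan,ALS}, with one determinant in place of the cycle counts. It is close in spirit to the comparison with a spherical Hopfield model in \cite{DGHL}.

\section{Random linearly constrained binary programs}
\label{sec:mach}

Throughout, $n\to\infty$ and $1\leq m\leq\alpha_0n$. Hence $L$ is large and $m\sqrt L\to\infty$. Positive constants $c,C$ depend only on $\kappa$, and in Section \ref{sec:count} also on an integer $r$. We write $\ep$ for any quantity whose absolute value is bounded, for large $n$, by a function of $m/n$ that tends to zero with $m/n$. This function may depend on the same parameters. So $\ep$ is as small as we wish if $\alpha_0$ is small, and $\ep\to0$ if $m=o(n)$. ``W.h.p.'' means with probability tending to one.

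Let $G$ be the $(m+1)\times n$ matrix with top row $\c^T$ (row $0$) followed by $B$, and let $G_j$ be its columns. For $\e\in\mR^{m+1}$ we write $\e=(e_0,\e')$. Orthogonal projections are denoted by $P$, and $P^\perp=I-P$.

\subsection{Convexity}

For $\theta\in\mR$ put $w=\phi(\theta)/\Phi(\theta)$, $q=\theta+w$ and $\nu=1-qw$. Then $q$ and $\nu$ are the mean and the variance of $N(\theta,1)$ conditioned to be positive. Since $dq/d\theta=\nu$, the map $\theta\mapsto q$ is a bijection onto $(0,\infty)$. The minimum in (\ref{eq:ell}) is attained at this $w$, so $\ell'(q)=w$ and $\ell''(q)=-qw/\nu$. The centered conditioned normal has density
\begin{equation}\label{eq:dens}
\phi(\zeta)\,e^{-w\zeta-\ell(q)}\,\1\{\zeta\geq-q\}.
\end{equation}
This density is strongly log-concave. It is therefore $1$-subgaussian, and its hazard rate increases from the initial value $w$. Consequently
\begin{equation}\label{eq:facts}
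qw\leq1,\qquad \nu\leq\min(1,q^2),\qquad \mP(\zeta+q>s)\leq e^{-ws},\qquad e^{\ell(q)}\asymp\frac1{1+w}.
\end{equation}
The last relation is clear for $\theta\geq0$. For $\theta\leq 0$ it follows from $e^{\ell(q)}=e^{qw-q^2/2}/(w\sqrt{2\pi})$.

Given $\a\in(0,1)^n$ and $\z>0$, write $V=V(\a)$, $v_j=a_j(1-a_j)$, $\eta_j=1-2a_j$ and $h_j=\log(a_j/(1-a_j))$. Let $w_i,\nu_i$ correspond to $q_i=z_i/\sqrt V$, and set
\begin{equation}\label{eq:grad}
d=\frac1V\sum_iq_iw_i\leq\frac mV,\qquad \y'=\nabla_\z S=\frac{\w}{\sqrt V},\qquad \g=-\nabla_\a S=\h+\frac d2\,\eta .
\end{equation}

\begin{lemma}\label{lem:conc}
Where $V\geq m$, the second derivative of $S$ in the direction $(\dot\a,\dot\z)$ has the form
\[
-\dot\a^TA\dot\a-\sum_i\frac{|\ell''(q_i)|}V\,(\dot z_i-t_i\,\eta^T\dot\a)^2,\qquad \tfrac14\diag(1/v_j)\preceq A\preceq\diag(1/v_j),
\]
with $A$ and $t_i$ depending only on $(\a,\z)$. Thus $S$ is strictly concave on the convex set $\{V\geq m\}$, and (\ref{eq:psi}) is a convex program.
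\end{lemma}
\begin{proof}
Along a line, $\dot V=\eta^T\dot\a$ and $\ddot V=-2\|\dot\a\|^2$. Hence $\ddot q_i=-\dot q_i\dot V/V+q_i\big(\|\dot\a\|^2/V+\dot V^2/(4V^2)\big)$. Complete the squares in $\sum_i(\ell''(q_i)\dot q_i^2+w_i\ddot q_i)$. This gives the stated form with
\[
A=\diag(1/v_j)-dI-\frac{\eta\eta^T}{4V^2}\sum_i\Big(q_iw_i+\frac{w_i\nu_i}{q_i}\Big).
\]
By (\ref{eq:facts}) the last sum is at most $2m$. Finally, $I\preceq\frac14\diag(1/v_j)$ and $\eta\eta^T\preceq V\diag(1/v_j)$.
\end{proof}

\subsection{Stationarity}

Let $\Omega$ be the set of $\omega=(\a,\z,\beta)\in(0,1)^n\times(0,\infty)^{m+1}$ with $V>10m$ and $S(\a,\z)=s_0$. It is a smooth manifold of dimension $n+m$. With $\y=(\beta,\y')$, the stationarity equations of (\ref{eq:psi}) are
\begin{equation}\label{eq:kkt}
G^T\y=\g,\qquad B\a=\b+\z .
\end{equation}
A solution $\omega\in\Omega$ maximizes the strictly concave function $\beta\c^T\a+S(\a,B\a-\b)$. Its $\a$ is therefore the unique optimizer of (\ref{eq:psi}), and there is at most one solution when $\c\neq0$. We now show that a solution exists and describe it.

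Put $\tau=K/n$, and let $\sigma(\e)\in\{0,1\}^n$ be the indicator vector of $\{j:\e^TG_j>0\}$. W.h.p., for all unit $\e$, all $R\geq1$, all $k\geq K$ and all $k$-sparse $\f$,
\begin{gather}
\Big|\sum_j(\e^TG_j)_+-\gamma\Big|\leq C\sqrt{nK},\label{eq:u1}\\
\|G\f\|\leq C\sqrt{kL}\,\|\f\|,\label{eq:u2}\\
\#\{j:|\e^TG_j|\leq R\tau\}\leq CRK,\qquad \|\sigma(\e)\|_1\geq n/3.\label{eq:u3}
\end{gather}
These are standard. Symmetrization, contraction and Gaussian concentration give (\ref{eq:u1}). A union bound over submatrices gives (\ref{eq:u2}). The relative Vapnik--Chervonenkis inequality gives (\ref{eq:u3}), because slabs and half-spaces have growth function $e^{O(K)}$. By convexity, (\ref{eq:u2}) implies
\begin{equation}\label{eq:u4}
\|G\f\|\leq KL\qquad\text{whenever }\|\f\|_\infty\leq1\text{ and }\|\f\|_1\leq CK.
\end{equation}
By (\ref{eq:u1}), the set $G[0,1]^n$ contains the centered ball of radius $(1-\ep)\gamma$, and $\|G\1\|\leq\ep n$. So for every $\b^\circ$ with $\|\b^\circ\|\leq(1-\kappa/2)\gamma$ there is a \emph{Slater point} $\a^\circ\in[\kappa/8,1-\kappa/8]^n$ with
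\begin{equation}\label{eq:slater}
B\a^\circ=\b^\circ+\z^\circ,\qquad \z^\circ=\sqrt n\,\1,\qquad V(\a^\circ)\geq cn,\qquad S(\a^\circ,\z^\circ)\geq cn.
\end{equation}

Let $\bar\e=(\sqrt{1-\|\b\|^2/\gamma^2},\ \b/\gamma)$. Call a unit vector $\e\geq0$ \emph{near-optimal} if some $\z\geq0$ satisfies $\|B\sigma(\e)-\b-\z\|\leq KL$ and $n\,\z^T\e'\leq K^2$.

\begin{lemma}\label{lem:unif}
W.h.p., every near-optimal $\e$ satisfies $\|G\sigma(\e)-\gamma\e\|\leq\ep n$ and $\|\e-\bar\e\|\leq\ep$. Moreover, for all intervals $I\subset[-L^{1/10},L^{1/10}]$,
\begin{equation}\label{eq:equi}
\#\{j:\e^TG_j\in\tau I\}=K|I|/\sqrt{2\pi}+O(KL^{-1/5}).
\end{equation}
\end{lemma}
\begin{proof}
The vector $G\sigma(\e)$ is a subgradient of the sum in (\ref{eq:u1}). Comparing $\e$ with $\e+s\f$, for a unit vector $\f$, gives $s\,\f^T(G\sigma(\e)-\gamma\e)\leq\gamma s^2/2+C\sqrt{nK}$. The choice $s=\tau^{1/4}$ proves the first claim. Thus $\|\gamma\e'-\b-\z\|\leq\ep n$. Taking the inner product with $\z$, and using $\b\geq0$, we get $\|\z\|^2\leq K^2+\ep n\|\z\|$. So $\|\z\|\leq\ep n$, and the second claim follows.

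Consider the grid of $\p\in(\sqrt m/n)\mathbb Z_{\geq0}^m$ with $\|\p\|\leq1-\kappa/2$, and put $\e_\p=(\sqrt{1-\|\p\|^2},\p)$. Call $\p$ \emph{bad} if the error in (\ref{eq:equi}) for $\e_\p$ exceeds $KL^{-1/5}$ on some interval in $[-2L^{1/10},2L^{1/10}]$ with endpoints in $L^{-1/5}\mathbb Z$. This event depends only on $G^T\e_\p$. By Bernstein's inequality its probability is at most $e^{-cm\sqrt L}$.

Let $\mathcal A_\p$ be the set of $\f\in\mR^m$ for which some $\z\geq0$ satisfies $\|\gamma\p+\f-\b-\z\|\leq2KL$ and $n\,\z^T\p\leq K^2$. If $\f\in\mathcal A_\p$, then $\|\gamma\p-(\b-\f)_+\|\leq3KL$, because $\sum_i\min(\gamma p_i,z_i)^2\leq K^2$. A volume bound then shows that each $\f$ lies in at most $(CL^2)^m$ of the sets $\mathcal A_\p$.

Given $G^T\e_\p$, the vector $B\sigma(\e_\p)-\gamma\p$ is Gaussian. Its covariance is $\|\sigma(\e_\p)\|_1(I-\p\p^T)$ and its mean is $X\p$, where $X=\sum_j(\e_\p^TG_j)_+-\gamma$. When $\|\sigma(\e_\p)\|_1\geq n/3$, its density is at most $C^me^{X^2/(8n)}$ times that of $N(0,8nI)$. Also $\mE e^{X^2/(4n)}\leq C$. By the Cauchy--Schwarz inequality, the expected number of bad $\p$ with $\|\sigma(\e_\p)\|_1\geq n/3$ and $B\sigma(\e_\p)-\gamma\p\in\mathcal A_\p$ is at most $(CL^2)^me^{-cm\sqrt L}\to0$.

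Now let $\e$ be near-optimal, and round $\e'$ down to a grid point $\p$. Then $\|\e-\e_\p\|\leq C\tau/L$. By (\ref{eq:u2}), among any $\lceil K\rceil$ indices at most $CKL^{-3/5}$ satisfy $|(\e-\e_\p)^TG_j|>\tau L^{-1/5}$. So at most that many indices do in total. By (\ref{eq:u3}), $\sigma(\e)$ and $\sigma(\e_\p)$ then differ in at most $CK$ places, and (\ref{eq:u4}) gives $B\sigma(\e_\p)-\gamma\p\in\mathcal A_\p$. Hence $\p$ is not bad, and (\ref{eq:equi}) passes from $\e_\p$ to $\e$.
\end{proof}

Suppose $F$ is Lipschitz with $|F(s)|+|F'(s)|\leq Ce^{-|s|/2}$, and $c\leq p\tau\leq C$. For near-optimal $\e$, (\ref{eq:equi}) and (\ref{eq:u3}) give
\begin{equation}\label{eq:sum}
\sum_jF(p\,\e^TG_j)=\frac\gamma p\int_\mR F+\ep K.
\end{equation}
From now on $\e=\y/\|\y\|$. Under (\ref{eq:kkt}) the vector $G\a$ is determined by $\omega$, since $\y^TG\a=\g^T\a$. So the properties in the next lemma are properties of $\omega$ alone.

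\begin{lemma}\label{lem:reg}
W.h.p., (\ref{eq:kkt}) has a solution $\omega\in\Omega$ which is \emph{regular}, in the following sense.
\begin{enumerate}
\item[(R1)] $\beta=(1+\ep)\bar\beta$, $\ \|\e-\bar\e\|\leq\ep$, $\ \|G\a-\gamma\e\|\leq\ep n$, and $\|\a\|^2\geq n/4$.
\item[(R2)] $\#\{j:|g_j|\leq R\}\leq CRK$ for $R\geq1$, and $\#\{j:g_j\in I\}=(3|I|/\pi^2+\ep)K$ for intervals $I\subset[-1,1]$.
\item[(R3)] $V=(3/\pi^2+\ep)K$, $\ H(\a)=(1+\ep)K$, and $\sum_jv_jg_j^2=(1+\ep)K$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\beta\in[\bar\beta/2,2\bar\beta]$ maximize $\beta\c^T\a+S(\a,B\a-\b)$ over $\{V\geq m\}$. By (\ref{eq:slater}) and Lemma \ref{lem:conc}, the maximizer exists, is unique and is continuous in $\beta$. It lies in the open cube, because $H$ has infinite slope at the boundary. It satisfies $G^T\y=\g-\lambda\eta$ with $\lambda\geq0$, and $\lambda=0$ unless $V=m$.

We have $\eta_j=-\tanh(h_j/2)$ and $d\leq1$. So $\y^TG_j$ has the sign of $h_j$, and $|h_j|\leq|\y^TG_j|+1/2$. If $\lambda=0$, then $|h_j|\geq|\y^TG_j|$. Since $\|\y\|\geq\beta\geq c/\tau$, (\ref{eq:u3}) gives $V\leq CK$ whether or not $\lambda=0$. Furthermore, $\|\a-\sigma(\e)\|_1\leq2V$ and $\z^T\e'\leq m/\beta$. By (\ref{eq:u4}), $\e$ is near-optimal.

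Lemma \ref{lem:unif} now gives $\gamma/\|\y\|=(3/\pi^2+\ep)K\bar\beta/\beta$ and $V\geq cK>10m$. Hence $\lambda=0$ and $|g_j-h_j|\leq C/L$. As functions of $h_j$, the summands of $V$, of $H$ and of $\sum_jv_jh_j^2$ have integrals $1$, $\pi^2/3$ and $\pi^2/3$. So (\ref{eq:sum}) gives (R3) with $K\bar\beta/\beta$ in place of $K$.

Put $W=\|\y\|\sqrt{V/m}\asymp e^L/\sqrt L$, so that $w_i=\sqrt m\,e_iW$. By (\ref{eq:b}), all but $\ep m$ rows have $\sqrt m\,e_i\geq\kappa/2$. Together with Jensen's inequality and (\ref{eq:facts}), this gives
\[
\sum_i\ell(q_i)=-\sum_i\log(1+w_i)+O(m)=-(1+\ep)K.
\]
Thus $S=(\bar\beta/\beta-1+\ep)K$ at the maximizer. This value is continuous in $\beta$, and $s_0=\ep K$. So $S=s_0$ for some $\beta=(1+\ep)\bar\beta$. The remaining claims follow from Lemma \ref{lem:unif}, (\ref{eq:u3}) and (\ref{eq:u4}).
\end{proof}

We keep the notation $W$. Call row $i\geq1$ \emph{good} if $\kappa/2\leq\sqrt m\,e_i\leq2$. For regular $\omega$ at least $m/2$ rows are good, and they have $w_i\asymp W$. Each of $m/V$, $V/n$, $1/\beta$ and $L/W^{1/4}$ is an $\ep$. Also, $g_j$ has the sign of $h_j$, and $v_j\leq e^{-|g_j|}$.

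\subsection{Conditioning on the optimizer}

For fixed $\omega$, (\ref{eq:kkt}) consists of $n+m$ independent linear conditions on $G$. Let $Q_\omega$ be the Gaussian law conditioned on them. Under $Q_\omega$,
\begin{equation}\label{eq:Q}
G=\bar G+P_\e^\perp\,\Gamma\,P_\a^\perp ,
\end{equation}
where $\bar G$ is deterministic, $P_\e^\perp\bar GP_\a^\perp=0$, and $\Gamma$ has independent standard normal entries.

\begin{lemma}\label{lem:kr}
Given that $\omega$ is the solution of (\ref{eq:kkt}), the law of $G$ has a density $p_\omega$ with respect to $Q_\omega$, and $\mE_{Q_\omega}(p_\omega-1)^2\leq10m/V$.
\end{lemma}
\begin{proof}
The pairs $(\omega,G)$ satisfying (\ref{eq:kkt}) form a manifold fibered over $\Omega$ by affine spaces. Apply the area formula to its projection onto $G$; this is the Kac--Rice formula. Since the solution is unique, we get $p_\omega=J/\mE_{Q_\omega}J$. Here $J$ is the absolute Jacobian of (\ref{eq:kkt}) in $\omega$, and factors depending only on $\omega$ may be dropped.

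Adjoin the equation $S=s_0$ and eliminate $\dot\z=B\dot\a$. With $A$ and $t$ from Lemma \ref{lem:conc}, put $\tilde B=B-t\eta^T$, $D=\diag(|\ell''(q_i)|/V)$ and $M=A+\tilde B^TD\tilde B$. Let $\tilde G$ be $G$ with $B$ replaced by $\tilde B$. Taking Schur complements,
\[
J\ \propto\ \left|\det\begin{pmatrix}M&\c\\ \c^T&0\end{pmatrix}\right|\ \propto\ \det\big(\tilde GA^{-1}\tilde G^T+\diag(0,D^{-1})\big).
\]
This is the Gram determinant of the rows of $[\tilde GA^{-1/2},\ \diag(0,D^{-1/2})]$. Rotate the rows so that $\e$ becomes a coordinate direction. By (\ref{eq:Q}), one row is then deterministic, and the other $m$ are independent Gaussian vectors. Their covariance has norm at most $1$ and trace at least $V-1$.

As a function of one such row, $J$ is a multiple of $\|\Pi\cdot\text{row}\|^2$, where $\Pi$ is a projection of corank at most $m$. This squared norm has mean at least $V-m-1$, and its variance is at most four times its mean. The Efron--Stein inequality gives
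\[
\Var J\leq\frac{4m}{V-m-1}\,\mE J^2\leq\frac{5m}V\,\mE J^2.
\]
The claim follows because $V>10m$.
\end{proof}

\subsection{Counting the solutions}
\label{sec:count}

Fix a sequence of regular $\omega$ with $m/n\to\alpha\in[0,\alpha_0]$, and work under $Q_\omega$. For $\x\in\{0,1\}^n$ put $\u=\x-\a$ and $\zeta=B\u/\sqrt V$. Then $\x$ is feasible if and only if $\zeta_i\geq-q_i$ for all $i$. By (\ref{eq:kkt}), its \emph{level} is
\begin{equation}\label{eq:level}
E=\beta(\c^T\x-\psi)=\g^T\u-\w^T\zeta .
\end{equation}
Fix $t\in\mR$. A \emph{solution} is a feasible $\x$ with $E\geq t$.

Under the \emph{reference law} $\hP$, all $x_j$ and $\zeta_i$ are independent. Each $x_j$ is Bernoulli with mean $a_j$, and $\zeta_i$ has density (\ref{eq:dens}) with $q=q_i$. The level is then defined by the right side of (\ref{eq:level}). Put $\mu^0=P_\e^\perp G\a/\|\a\|^2$, so that $\|\mu^0\|\leq\ep$ by (R1).

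A \emph{history} is a list $(\x^1,\zeta^1),\dots,(\x^r,\zeta^r)$ of distinct solutions together with their vectors $\zeta$. It is \emph{tame} if it and all its initial segments satisfy the following three conditions, where $C_1<C_2<\cdots$ grow sufficiently fast.
\begin{enumerate}
\item[(T1)] Take any monomial of degree at most $4$ in $g_j,a_j,u_j^1,\dots,u_j^r$. Its sum over $j$ is within $C_rV^{7/8}$ of its mean for independent samples $\x^1,\dots,\x^r$ from $\hP$.
\item[(T2)] For each $k$, we have $\|\zeta^k\|_\infty\leq V^{1/8}$, and the following sums are at most $V^{3/4}$ in absolute value:
\begin{gather*}
\textstyle\sum_if_i((\zeta_i^k)^2-\nu_i)\quad\text{for } f_i=1\text{ and }f_i=\nu_i;\\
\textstyle\sum_if_i\zeta_i^k\quad\text{for } f_i=w_i,\quad w_i\nu_i,\quad \hE\zeta_i^3,\quad \sqrt V\mu_i^0,\quad \sqrt V\nu_i\mu_i^0.
\end{gather*}
\item[(T3)] For each $k$, and each positive multiple $s\leq W^{-3/2}$ of $1/V$, at least $m\sqrt{Ws}$ good rows have $\zeta_i^k+q_i\leq\sqrt s$.
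\end{enumerate}

\begin{lemma}\label{lem:count}
After passing to a subsequence, which depends only on the sequence $\omega$, the limit
\[
\Lambda=\lim V^{-2}\sum_jv_j^2\sum_i(1-\nu_i)^2\in[0,1)
\]
exists, and there is $\lambda\in(0,\infty)$ with the following property. Fix $r\geq0$, with $r\leq1$ if $\alpha>0$, and condition on a tame history of length $r$. For every interval $I\subset[t,\infty)$, the expected number of further solutions with level in $I$ tends to
\[
\lambda(1-\Lambda)^{-r/2}\int_Ie^{-s}\,ds .
\]
The expected number of further solutions that do not extend the history to a tame one tends to zero. Both limits are uniform in the history. If $\alpha=0$, then $\lambda=1$ and $\Lambda=0$.
\end{lemma}

\begin{proof}
The quantity defining $\Lambda$ is at most $m/(4V)$, which gives the claims about $\Lambda$.

\smallskip\noindent\emph{Step 1: an exact change of measure.}
The history fixes $G$ on $U=\mathrm{span}(\a,\u^1,\dots,\u^r)$. The block $P_\e^\perp GP_U^\perp$ remains standard Gaussian. Put $\mu^k=P_\e^\perp G\u^k/V$ for $k\geq1$. By (T1) and (T2), both $\g^T\u^k$ and the level of $\x^k$ are $o(V)$. Therefore
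\begin{equation}\label{eq:muk}
\big\|\mu^k-(0,\zeta^k)/\sqrt V\big\|=o(1),\qquad \|\mu^k\|\leq\ep .
\end{equation}
By (T1), $\a^T\u^k=o(V)$ and $(\u^k)^T\u^l=V\delta_{kl}+o(V)$. So for any $\f$, the coefficients in $P_U\f=\theta_0\a+\sum_k\theta_k\u^k$ satisfy
\begin{equation}\label{eq:proj}
(\|\a\|^2\theta_0,V\theta_1,\dots,V\theta_r)=(\f^T\a,\f^T\u^1,\dots,\f^T\u^r)\,(I+o(1)).
\end{equation}
The left side also lists the coefficients of $P_\e^\perp GP_U\f$ with respect to $\mu^0,\dots,\mu^r$.

For a new point $\x$, let $\chi_\eta,\chi_a,\chi_g,\chi_1,\dots,\chi_r$ be the inner products of $\u/\sqrt V$ with $\eta,\a,\g,\u^1,\dots,\u^r$. Let $\chi$ be the Euclidean norm of this list. Since $x_j$ is binary,
\begin{equation}\label{eq:bool}
u_j^2=v_j+\eta_ju_j.
\end{equation}
Hence
\[
\varrho:=\frac{\|P_U^\perp\u\|^2}V=1+\frac{\chi_\eta}{\sqrt V}-\frac{\|P_U\u\|^2}V,\qquad \|P_U\u\|\leq C\chi .
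\]
Let $X=G\u/\sqrt V=(E/(\beta\sqrt V),\zeta)$. Then $\e^TX=\chi_g/\|\y\|$ is fixed. The vector $P_\e^\perp X$ is Gaussian, with covariance $\varrho P_\e^\perp$ and mean $\mu=P_\e^\perp GP_U\u/\sqrt V$. So for $\varrho>0$ the density of $\zeta$ is
\[
e_0^{-1}(2\pi\varrho)^{-m/2}\exp\big(-\|P_\e^\perp X-\mu\|^2/(2\varrho)\big).
\]
The covariance of $\zeta$ is $\varrho(I-\e'\e'^T)$, and therefore
\begin{equation}\label{eq:dom}
\text{the density of $\zeta$ is at most $e_0^{-1}$ times the density of $N(\mE\zeta,\varrho I)$.}
\end{equation}
We have $\hP(\x)=\exp(\h^T\u-H(\a))$. By (\ref{eq:dens}), (\ref{eq:grad}) and $S=s_0$, the reference density of $(\x,\zeta)$ is
\[
(2\pi)^{-m/2}\exp\big(E-\tfrac d2\eta^T\u-\tfrac12\|\zeta\|^2-s_0\big).
\]
Thus, for any $F\geq0$ supported on $\{\varrho>0\}$,
\begin{equation}\label{eq:cm}
\mE\Big[\sum_{\x\text{ feasible}}F(\x,\zeta)\ \Big|\ \text{history}\Big]=\frac{e^{s_0}}{e_0}\,\hE\big[F\,e^{-E}R\big],\qquad \frac{e^{s_0}}{e_0}=(1+\ep)\sqrt{2\pi K},
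\end{equation}
where
\begin{equation}\label{eq:R}
\log R=\frac{\|\zeta\|^2}2\Big(1-\frac1\varrho\Big)-\frac m2\log\varrho+\frac{d\sqrt V}2\chi_\eta-\frac{X_0^2-(\e^TX)^2-2X^T\mu+\|\mu\|^2}{2\varrho}.
\end{equation}

We need two tail bounds. By (R2), $\sum_jv_j(1+|g_j|)^8e^{|g_j|/4}\leq CV$. So Bernstein's inequality gives the first bound in
\begin{equation}\label{eq:tail}
\hP(\chi\geq s)\leq Ce^{-c\min(s^2,s\sqrt V)},\qquad
\hP\big(\chi\geq s,\ E\in[l,l+1]\ \big|\ \zeta\big)\leq\frac C{\sqrt V}\,e^{-c\min(s^2,s\sqrt V)}.
\end{equation}
For the second, split the coordinates into two sets, each containing $cV$ indices with $|g_j|\in[1/2,1]$. If $\chi\geq s$, one of the sets contributes at least $s/2$. Condition on that set, and apply the Kolmogorov--Rogozin inequality to the other set's part of $\g^T\u$.

We treat three regions: $\varrho<\delta$; then $\varrho\geq\delta$ with $\chi>c_1\sqrt V$; and finally $\chi\leq c_1\sqrt V$. The small constants $\delta$ and $c_1$ depend only on $\kappa$ and $r$. They are chosen before $\alpha_0$.

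\smallskip\noindent\emph{Step 2: the region $\varrho<\delta$ is negligible.}
Let $\sigma$ be the indicator vector of $\{j:g_j>0\}$. By (\ref{eq:level}), every solution satisfies, for large $n$,
\begin{equation}\label{eq:cheap}
\sum_j|g_j||x_j-\sigma_j|+\sum_iw_i(\zeta_i+q_i)=\g^T(\sigma-\a)+dV-E\leq CV.
\end{equation}
Both sums are nonnegative. It therefore suffices to consider those $\x$ for which the first sum is at most $CV$. By (R2) they have $\|\u\|_1\leq CV$.

For $\f=\u$, (\ref{eq:proj}) gives $|\theta_0|\leq CV/n$ and $|\theta_k|\leq C$. So $\p=\sum_{k\geq1}\theta_k\u^k$ has bounded entries, and $\|\u-\p\|\leq2\sqrt{\delta V}$. Take products of vectors entrywise. By (\ref{eq:bool}), the vector
\[
\p^2-\v-\eta\p=\Big(\sum_{k\geq1}\theta_k^2-1\Big)\v+\sum_{k\geq1}(\theta_k^2-\theta_k)\,\eta\u^k+2\sum_{1\leq k<l}\theta_k\theta_l\,\u^k\u^l
\]
has norm at most $C\sqrt{\delta V}$. By (T1), the vectors $\v$, $\eta\u^k$ and $\u^k\u^l$ have mutual inner products $o(V)$. By (T1) and (R2), $\|\v\|^2$ and $\|\eta\u^k\|^2$ are at least $cV$. Hence $\sum_{k\geq1}\theta_k^2=1+O(\sqrt\delta)$ and $\theta_k^2-\theta_k=O(\sqrt\delta)$.

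For $r=0$ this is impossible. For $r\geq1$ it places $(\theta_1,\dots,\theta_r)$ within $C\sqrt\delta$ of a coordinate vector, say the first. Now let $\f=\x-\x^1$. It has $k=sV\geq1$ nonzero entries, where $s\leq C\delta$. Applying (\ref{eq:proj}) to this $\f$ gives $\|P_U\f\|^2\leq Ck^2/V\leq k/2$, and
\begin{equation}\label{eq:near}
s/2\leq\varrho\leq s,\qquad \|P_\e^\perp GP_U\f\|\leq Ck .
\end{equation}
By (\ref{eq:cheap}) for $\x$ and $\x^1$, the sum of $|g_j|$ over the support of $\f$ is at most $CV$. By (R2), the number of such $\x$ is at most
\begin{equation}\label{eq:ent}
\frac{e^{CsV}}{k!}\Big(\sum_je^{-s|g_j|}\Big)^k\leq(C/s)^{2sV}.
\end{equation}

Suppose first that $s>W^{-3/2}$. By (\ref{eq:cheap}), the slacks $\zeta_i+q_i$ of the $m'\geq m/2$ good rows lie in a simplex of volume at most $(CL/W)^{m'}$. By (\ref{eq:dom}), the probability that $\x$ is a solution is at most $C(CL/(W\sqrt s))^{m'}\leq e^{-cV}$. Here $c$ does not depend on $\delta$. For small $\delta$, the sum of (\ref{eq:ent}) over $k\leq C\delta V$ is at most $e^{cV/2}$. So these points contribute $o(1)$.

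Suppose next that $s\leq W^{-3/2}$. The conditional mean of the $i$th slack is
\[
(\zeta_i^1+q_i)+\frac{e_i\,\g^T\f}{W\sqrt m}+\frac{(P_\e^\perp GP_U\f)_i}{\sqrt V}.
\]
A coordinate contributes positively to $\g^T\f$ only if $x_j^1\neq\sigma_j$, and then $|u_j^1|\geq1/2$. So (T1) gives $\g^T\f\leq2\sqrt k\,\|\g\u^1\|\leq CV\sqrt s$. On good rows the second term is therefore at most $CL\sqrt s/W\leq\sqrt s$. By (\ref{eq:near}), the third term exceeds $\sqrt s$ on at most $CsV\leq m\sqrt s$ rows.

By (T3), at least $m\sqrt{Ws}/2$ rows thus have mean slack at most $3\sqrt s$. By (\ref{eq:dom}) and $\varrho\geq s/2$, the point $\x$ is feasible with probability at most $Ce^{-cm\sqrt{Ws}}$. In this range (\ref{eq:ent}) is at most $e^{m\sqrt s}$. The total contribution is at most
\begin{equation}\label{eq:frozen}
C\sum_{k\geq1}\exp\big(-c\sqrt{kWm^2/V}\big).
\end{equation}
This tends to zero, because $Wm^2/V\asymp n/L^{3/2}$.

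\smallskip\noindent\emph{Step 3: the region $\varrho\geq\delta$, $\chi>c_1\sqrt V$ is negligible.}
The integral of $e^{-w\zeta-\ell(q)}\1\{\zeta\geq-q\}$ against any normal law of variance at least $\delta$ is at most $C/\sqrt\delta$, by (\ref{eq:facts}). So (\ref{eq:dom}) gives
\[
\hE[R\,|\,\x]\leq(C/\sqrt\delta)^m\exp\big(m\chi/(2\sqrt V)\big).
\]
Since $m=\ep V$, (\ref{eq:cm}) and (\ref{eq:tail}) bound the contribution by $C\sqrt Ve^{-t}e^{-cV}\to0$.

\smallskip\noindent\emph{Step 4: truncation in the region $\chi\leq c_1\sqrt V$.}
Here $\varrho\in[1/2,2]$. Put
\[
Y=\|\zeta\|^2-\sum_i\nu_i,\qquad Z=\frac{|Y|}{\sqrt V}+\sum_{k=0}^r|(0,\zeta)^T\mu^k|.
\]
Both $1-1/\varrho$ and $\log\varrho$ equal $\chi_\eta/\sqrt V+O(\chi^2/V)$. Since $\sum_i\nu_i=m-dV$, the deterministic terms of (\ref{eq:R}) that are linear in $\chi_\eta$ cancel. This cancellation is the reason for the factor $\sqrt{V(\a)}$ in $S$. What remains gives
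\[
\log R\leq\ep\chi^2+C\chi Z.
\]
The $\zeta_i$ are independent, centered and $1$-subgaussian. So $\hE e^{sZ}\leq Ce^{\ep s^2}$ for $0\leq s\leq c\sqrt V$. By (\ref{eq:tail}) and the Cauchy--Schwarz inequality, for $k\leq c_1\sqrt V$,
\[
\sqrt V\,\hE\big[e^{-E}R;\ E\geq l,\ k\leq\chi<k+1,\ Z\geq z\big]\leq Ce^{-l}e^{-ck^2}\,\hP(Z\geq z)^{1/2}.
\]
Up to an arbitrarily small error we may therefore restrict $E$, $\chi$ and $Z$ to bounded sets. There $R$ is bounded.

We can now dispose of the extensions that are not tame. Given the history, each new sum in (T1) has $\hP$-variance $O(V)$. Its mean is a bounded combination of the old sums. So (T1) fails with probability $O(V^{-3/4})$. Conditions (T2) and (T3) involve only $\zeta$. The sums in (T2) have variance $O(V)$ and the $\zeta_i$ are subgaussian, so (T2) fails with probability $o(1)$. By (\ref{eq:facts}), the count in (T3) has mean at least $cm\min(1,W\sqrt s)\geq2m\sqrt{Ws}$. By Chernoff's bound, (T3) fails with probability at most (\ref{eq:frozen}).

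Together with (\ref{eq:tail}), this shows that a bounded level and a failure of tameness occur together with $\hP$-probability $o(V^{-1/2})$. This proves the second assertion of the lemma.

\smallskip\noindent\emph{Step 5: the limit.}
On bounded sets of $(E,\chi,Z)$, expand (\ref{eq:R}) using (\ref{eq:muk}), (\ref{eq:proj}) and (T2). This gives
\begin{align}
\log R&=\log R_0+\sum_{k=1}^r\Big[\chi_k\frac{\zeta^T\zeta^k}{\sqrt V}+\frac{\chi_k^2}{2V}\sum_i(1-2\nu_i)\Big]+o(1),\label{eq:exp}\\
\log R_0&=\frac{Y\chi_\eta}{2\sqrt V}+\Big(\frac d2-\frac m{4V}\Big)\chi_\eta^2+\frac{\chi_g^2}{2\|\y\|^2}+\chi_a\,(0,\zeta)^T\mu^0+\frac{\chi_a^2}2\Big(\frac{dV}{\|\a\|^2}-\|\mu^0\|^2\Big).\nonumber
\end{align}
Let $T$ be the vector formed by all the $\chi$'s, by $Y/\sqrt V$, by $(0,\zeta)^T\mu^0$ and by the $\zeta^T\zeta^k/\sqrt V$. Pass to a subsequence along which the coefficients above converge, as do $\sum_jv_j^2/V$, $\sum_i\nu_i^2/V$ and the law of $(E/\sqrt V,T)$ for $r=0$.

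We claim that $(E/\sqrt V,T)$ converges in law to some $(E_\infty,T_\infty)$. If $\alpha=0$, all terms involving $\zeta$ tend to zero in $L^2$, and Lyapunov's theorem applies to the others. If $\alpha>0$, set aside the at most $V^{1/4}$ rows with $|\mu_i^0|>V^{-1/8}$. They add an independent term to $(0,\zeta)^T\mu^0$ and $o(1)$ to the other coordinates. Lyapunov's theorem applies to the rest.

In both cases $E_\infty$ is centered normal with positive variance. By (T1) and (T2), the coordinates $\chi_k$ and $\zeta^T\zeta^k/\sqrt V$ are asymptotically uncorrelated with each other and with all other coordinates. So their limits are independent normal variables, independent of the rest. Their variances are $\lim\sum_jv_j^2/V$ and $\lim\sum_i\nu_i^2/V$.

The convergence is local in $E$. To see this, fix a vector $\vartheta$ and consider $\hE\exp(isE+i\vartheta^TT)$. The coordinates with $|g_j|\leq1$ bound its modulus by
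\[
\exp\Big(-\sum_{|g_j|\leq1}v_j\big(1-\cos(sg_j+O(V^{-1/2}))\big)\Big).
\]
For $|s|\leq1$ this is $O(e^{-cVs^2})$. Now let $|s|\geq1$ range over a bounded set. If $\alpha=0$, the bound is at most $e^{-cV}$, by the equidistribution in (R2). If $\alpha>0$, use instead the good rows that were not set aside. On them $w_i\zeta_i$ has density and variance at most $1$, and the row's contribution to $T$ is $o(1)$ in $L^1$. So the modulus is at most $e^{-cm}=o(V^{-1/2})$.

Fourier inversion against functions of $E$ with compactly supported transform, as in Stone's local limit theorem \cite{Sto}, now gives the vague convergence
\[
\sqrt V\,\hP(E\in ds,\ T\in\cdot\,)\ \longrightarrow\ \frac{ds}{\sqrt{2\pi\Var E_\infty}}\otimes\mathrm{Law}(T_\infty\,|\,E_\infty=0).
\]
Insert this and (\ref{eq:exp}) into (\ref{eq:cm}). Each bracket in (\ref{eq:exp}) contributes an independent factor. Integrating out $\zeta^T\zeta^k/\sqrt V$ turns the bracket into $\chi_k^2\sum_i(1-\nu_i)^2/(2V)$. Integrating out $\chi_k$ then gives $(1-\Lambda)^{-1/2}$.

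The other factors define $\lambda$. It is positive, and it is finite by Step 4. If $\alpha=0$, then $R_0\to1$, and $E$ has $\hP$-variance $(1+o(1))K$ by (R3). So $\lambda=1$ by (\ref{eq:cm}).
\end{proof}

\subsection{The excess variance in the linear regime}

For $\alpha>0$, the factor $(1-\Lambda)^{-1/2}$ defeats the plain second moment method. We show that a single determinant accounts for all of it.

We use two known results. Let $X$ be an $m\times n$ real standard Gaussian matrix, with $m\asymp n\asymp V$. Let $D$ and $\Sigma$ be positive diagonal matrices, of sizes $m$ and $n$, with bounded entries and traces of order $n$. Let $T,\tilde T$ be the unique positive diagonal matrices with
\[
T=\big(D^{-1}+V^{-1}\tr(\tilde T)I\big)^{-1},\qquad \tilde T=\big(\Sigma^{-1}+V^{-1}\tr(T)I\big)^{-1}.
\]
Put $M=\Sigma^{-1}+X^TDX/V$.
\begin{enumerate}
\item[(i)] The quadratic forms of $M^{-1}-\tilde T$ and of $(D^{-1}+X\Sigma X^T/V)^{-1}-T$ tend to zero in $L^1$, uniformly over deterministic unit vectors \cite{HLNV}.
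\item[(ii)] The variable $\log\det M-\mE\log\det M$ is asymptotically centered normal, with variance $-2\log(1-V^{-2}\tr T^2\tr\tilde T^2)$ \cite{HKNS}.
\end{enumerate}

Fix $\iota\in(0,1/2)$ and take
\[
T=(1-\iota)\diag(1-\nu_i),\qquad \tilde T=\diag(v_j),\qquad D=(T^{-1}-I)^{-1},\qquad \Sigma=\big(\tilde T^{-1}-V^{-1}\tr(T)I\big)^{-1}.
\]
These matrices satisfy the hypotheses, because $\tr\tilde T=V$ and good rows have $\nu_i\leq1/2$. Let $X$ consist of the last $m$ rows of $\Gamma$ in (\ref{eq:Q}), and set $\Theta=-\frac12(\log\det M-\mE\log\det M)$. By (ii),
\begin{equation}\label{eq:Theta}
\Theta\Rightarrow\Theta_\iota\sim N\big(0,\,-\tfrac12\log(1-(1-\iota)^2\Lambda)\big).
\end{equation}

\begin{lemma}\label{lem:det}
Let $\alpha>0$. Conditionally on a tame history $(\x,\zeta)$ of length one, and uniformly in that history, $\Theta\Rightarrow\Theta_\iota-\frac12\log(1-(1-\iota)\Lambda)$.
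\end{lemma}
\begin{proof}
Let $\f=P_\a^\perp\u/\|P_\a^\perp\u\|$. The conditioning fixes only $P_\e^\perp\Gamma\f$, which equals $(V\mu^1-(\a^T\u)\mu^0)/\|P_\a^\perp\u\|$. So $X^0=XP_\f^\perp$ keeps its law and is independent of $X\f$. By (\ref{eq:muk}), $\|X\f-\zeta\|=o(\sqrt V)$ in probability.

Changing the signs of rows of $X$ changes neither $M$ nor the law of $X^0$. We may therefore give the coordinates of $X\f$, and those of $\zeta$ with them, independent random signs. We compare with the unconditioned matrix that has the same $X^0$ and an independent standard normal $X\f$.

The compression of $M$ to $\f^\perp$ depends only on $X^0$. Hence $\det M$ is a function of $X^0$ times
\[
\frac1{\f^TM^{-1}\f}=\min_{\f^T\p=1}\p^TM\p=\frac1{\f^T\Sigma\f}+\frac1V\,(X\f+X^0\p_0)^T\,N\,(X\f+X^0\p_0),
\]
where
\[
\p_0=\frac{\Sigma\f}{\f^T\Sigma\f},\qquad \Sigma_0=\Sigma-\frac{\Sigma\f\f^T\Sigma}{\f^T\Sigma\f},\qquad N=\big(D^{-1}+X\Sigma_0X^T/V\big)^{-1}.
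\]
Since $\Sigma_0\f=0$, the matrix $N$ depends only on $X^0$. It has bounded norm, and it is a rank one perturbation of the unconditioned $(D^{-1}+X\Sigma X^T/V)^{-1}$. By (T1), $\f^T\Sigma\f\geq\f^T\tilde T\f=\sum_jv_j^2/V+o(1)\geq c$. So $\|X^0\p_0\|=O(\sqrt V)$ in probability.

Apply Chebyshev's inequality in the signs, or in the normal coordinates, using $\|\zeta\|_\infty\leq V^{1/8}$. It shows that the cross terms and the off-diagonal terms in $X\f$ are negligible. By (i) and (T2), the conditioned value of $1/(\f^TM^{-1}\f)$ minus the unconditioned one is
\[
\frac1V\sum_iT_{ii}(\zeta_i^2-1)+o(1)=-\frac{1-\iota}V\sum_i(1-\nu_i)^2+o(1)
\]
in probability. By (i), the unconditioned $\f^TM^{-1}\f$ is $\sum_jv_j^2/V+o(1)$. The ratio of the two determinants therefore tends to $1-(1-\iota)\Lambda$.
\end{proof}

\section{Strong random duality and its utilization}
\label{sec:main}

We now combine the above results. Let $\xi'$ be the second best objective value among the feasible points of (\ref{eq:ip}).

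\begin{theorem}\label{thm:main}
For every $\kappa\in(0,1/2)$ there is $\alpha_0>0$ such that the following holds. Let $n\to\infty$ and $1\leq m\leq\alpha_0n$. Let $\c$ and $B$ have independent standard normal entries, and assume (\ref{eq:b}).
\begin{enumerate}
\item[(a)] W.h.p.\ $\xi$, $\xi'$ and $\psi$ are finite. The variables $\bar\beta(\xi-\psi)$, $\ \bar\beta(\xi-\xi')$ and $1/(\bar\beta(\xi-\xi'))$ are bounded in probability. In particular,
\[
\xi=\psi+O_{\mP}\Big(\frac mn\log\frac nm\Big).
\]
\item[(b)] If $m=o(n)$, the points $\bar\beta(\c^T\x-\psi)$, with $\x$ feasible in (\ref{eq:ip}), converge in law to a Poisson process of intensity $e^{-s}ds$. Moreover, for every $s\in\mR$,
\[
\mP\big(\bar\beta(\xi-\psi)\leq s\big)\to\exp(-e^{-s}).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:reg}, $\omega$ exists and is regular w.h.p., and $\beta=(1+\ep)\bar\beta$. By Lemma \ref{lem:kr}, the conditional probability of any event is at most $\sqrt{2Q_\omega(\cdot)}$. If $m=o(n)$, it is also $Q_\omega(\cdot)+o(1)$. So it suffices to prove the claims under $Q_\omega$, with $\beta$ in place of $\bar\beta$, along a subsequence of an arbitrary sequence of regular $\omega$. We take the subsequence of Lemma \ref{lem:count}.

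Let $\alpha=0$. Let $N$ be the number of feasible points with level in a finite union $I\subset[t,\infty)$ of intervals. Let $N_r$ be the number of ordered $r$-tuples of them that form a tame history. Iterating Lemma \ref{lem:count} gives three facts:
\[
\mE N_r\to\Big(\int_Ie^{-s}ds\Big)^r,\qquad N_r=N(N-1)\cdots(N-r+1)\ \text{ w.h.p.},\qquad \mE[N_r(N-r)]=O(1).
\]
Since $N_r\leq N^r$, the last fact makes $N_r$ uniformly integrable. Every limit law of $N$ thus has the factorial moments of a Poisson law, and so equals that law. The limiting process is simple, so convergence of the counts for all such $I$ gives convergence of the point process. The choice $I=(s,\infty)$ gives the Gumbel law. This proves (b), and also (a) when $\alpha=0$.

Let $\alpha>0$, and put $\lambda_t=\lambda e^{-t}$ and $\rho=(1-\Lambda)^{-1/2}$. The expected number of solutions tends to $\lambda_t$, which controls the upper tail of $\beta(\xi-\psi)$. For the lower tail, let $N_1$ be the number of solutions that form a tame history of length one. Let $F$ be bounded and continuous. Lemmas \ref{lem:count} and \ref{lem:det} give
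\[
\limsup\mE\Big(\frac{N_1}{\lambda_t}-F(\Theta)\Big)^2\leq\rho+\frac1{\lambda_t}-2\,\mE F\Big(\Theta_\iota-\tfrac12\log(1-(1-\iota)\Lambda)\Big)+\mE F(\Theta_\iota)^2 .
\]
Take $F(s)=\min(e^s/\sqrt\rho,\,1/\iota)$. As $\iota\to0$, the variance in (\ref{eq:Theta}) and the shift both tend to $\log\rho$. Both expectations on the right then tend to $\rho$. So for small $\iota$ the right side is at most $2/\lambda_t$. For $\lambda_t\geq1$, Chebyshev's inequality gives
\[
\limsup Q_\omega(N_1\leq1)\leq\mP\big(e^{\Theta_\iota}\leq2\sqrt\rho\,\lambda_t^{-1/4}\big)+2\lambda_t^{-1/2}.
\]
Since $\Var\Theta_\iota\leq\log\rho$, this tends to zero as $t\to-\infty$. The two highest levels are therefore tight.

Finally, cover a bounded range of levels by $O(1/\delta)$ intervals of length $2\delta$, so that any two levels at distance at most $\delta$ lie in a common interval. W.h.p.\ every solution is tame. By Lemma \ref{lem:count}, each interval contains two levels with probability $O(\delta^2)+o(1)$. So $\beta(\xi-\xi')$ is bounded away from zero in probability.
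\end{proof}

\subsection{The linear regime}

Deterministic duality is strong for (\ref{eq:psi}), so plain RDT can evaluate it. By Theorem \ref{thm:main}, this also evaluates (\ref{eq:ip}).

Let $m/n\to\alpha>0$ and $\b=\bar b\sqrt n\,\1$, with $\bar b$ fixed. For $p>0$, $d\geq0$ and a standard normal $Z$, put
\[
a(Z)=\frac1{1+e^{-pZ+d/2}},\qquad \bar q=\mE a^2,\qquad \bar v=\mE a(1-a),\qquad \theta(Z)=\frac{\sqrt{\bar q}\,Z-\bar b}{\sqrt{\bar v}},\qquad w=\frac{\phi(\theta)}{\Phi(\theta)}.
\]
Consider the following two equations in $(p,d)$, where $H$ is the binary entropy:
\begin{equation}\label{eq:sys}
d\,\bar v=\alpha\,\mE\,w(\theta+w),\qquad \mE H(a)+\alpha\,\mE\Big(\log\Phi(\theta)+\frac{w^2}2\Big)=0 .
\end{equation}
Call a solution \emph{admissible} if $\bar v>\alpha$ and $p^2\bar v>\alpha\mE w^2$.

\begin{theorem}\label{thm:lin}
Assume the setup of Theorem \ref{thm:main}, with $\alpha_0$ small enough, $m/n\to\alpha\in(0,\alpha_0]$ and $\b=\bar b\sqrt n\,\1$. Then (\ref{eq:sys}) has an admissible solution. For every admissible solution,
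\[
\frac\xi n\ \longrightarrow\ \sqrt{p^2\bar v^2-\alpha\bar v\,\mE w^2}\qquad\text{in probability.}
\]
\end{theorem}
\begin{proof}
\emph{Existence.} Consider the rectangle $0\leq d\leq1$, $\ 1\leq p\,\alpha\log(1/\alpha)\leq2$. As $\alpha\to0$, uniformly on it, $p\bar v\to1/\sqrt{2\pi}$ and $\mE H(a)\sim\pi^2\bar v/3$. Also $\bar b\asymp\alpha^{-1/2}$ and $w=\max(-\theta,0)+O(1)$, so $\sqrt{\bar v}\,w/\bar b\to1$ in $L^2$.

By (\ref{eq:facts}), the second term of the entropy equation is $-(1+o(1))\alpha\log(1/\alpha)$. Since $1<\pi^2/(3\sqrt{2\pi})<2$, that equation changes sign between the two extreme values of $p$. The first equation changes sign between $d=0$ and $d=1$, because $0<w(\theta+w)\leq1$ and $\bar v>\alpha$. The Poincar\'e--Miranda theorem gives a solution. It is admissible, since $\alpha\bar v\,\mE w^2\sim\alpha\bar b^2\leq(1-\kappa)^2/(2\pi)$.

\smallskip\noindent\emph{The limit.} We use the convex Gaussian min-max theorem \cite{Sreg,TOH}. Consider the max-min, over compact convex sets, of $\y^TB\a$ plus a continuous concave-convex function, where now $\y\in\mR^m$. The auxiliary problem replaces $\y^TB\a$ by $\|\y\|\tilde\h^T\a+\|\a\|\tilde\g^T\y$, with independent standard normal vectors $\tilde\h$ and $\tilde\g$. The theorem states that each tail probability of the original value is at most twice that of the auxiliary value. We apply it conditionally on $\c$.

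Take an admissible solution. Put $p_1=(\alpha\mE w^2/\bar v)^{1/2}$ and $\beta=(p^2-p_1^2)^{1/2}$. The claimed limit is $\beta\bar v$. With $\theta_i=\theta(\tilde g_i)$ and the corresponding $w_i$, define
\[
a_j^*=a\big((\beta c_j+p_1\tilde h_j)/p\big),\qquad z_i^*=\sqrt{V(\a^*)}\,(\theta_i+w_i),\qquad \y^*=\nabla_\z S(\a^*,\z^*).
\]
The law of large numbers, Gaussian integration by parts and (\ref{eq:sys}) give, in probability,
\begin{gather*}
\c^T\a^*/n\to\beta\bar v,\qquad \tilde\h^T\a^*/n\to p_1\bar v,\qquad \|\y^*\|\to p_1,\qquad \tilde\g^T\y^*/\|\a^*\|\to-d,\qquad S(\a^*,\z^*)=o(n),\\
\big\|\,\|\a^*\|\tilde\g-\b-\z^*+n\bar v\,\y^*\big\|=o(n),\qquad \big\|\nabla_\a S(\a^*,\z^*)+\beta\c+p_1\tilde\h-d\,\a^*\big\|=o(\sqrt n).
\end{gather*}
Let $\mathcal K=\{(\a,\z):V\geq m,\ S\geq-n,\ \|\z\|\leq C'n\}$. This set is compact and convex. For large $C'$, w.h.p.\ it contains both $(\a^*,\z^*)$ and the optimizer of (\ref{eq:psi}).

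For the upper bound, note that
\[
\beta\psi+s_0\leq\max_{\mathcal K}\min_{\|\y\|\leq p}\big\{\beta\c^T\a+S(\a,\z)+\y^T(B\a-\b-\z)\big\}.
\]
In the auxiliary problem take $\y=\y^*$. The resulting function of $(\a,\z)$ is concave, because $\tilde\g^T\y^*<0$ w.h.p. At $(\a^*,\z^*)$ its $\z$-gradient vanishes, its $\a$-gradient has norm $o(\sqrt n)$, and its value is $n\beta^2\bar v+o(n)$. So $\psi\leq n\beta\bar v+o(n)$.

For the lower bound, fix a small $\delta>0$. Consider the max-min of $\y^T(B\a-\b-\z)$, with $\|\y\|\leq1$ and with $(\a,\z)$ in
\[
\mathcal K\cap\{\c^T\a\geq n(\beta\bar v-\delta),\ S\geq-\delta n\}.
\]
The point $(\a^*,\z^*)$ shows that the auxiliary value is at least $-o(n)$. So w.h.p.\ some point of this set has a residual $\f=B\a-\b-\z$ of norm at most $\delta n$. Mix it with the Slater point (\ref{eq:slater}) for $\b^\circ=\b-(\delta^{-1/2}-1)\f$, giving the Slater point weight $\sqrt\delta$. By Lemma \ref{lem:conc}, the mixture is feasible for (\ref{eq:psi}). Its objective is at least $n(\beta\bar v-O(\sqrt\delta))$.

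Hence $\psi/n\to\beta\bar v$, and Theorem \ref{thm:main}(a) completes the proof.
\end{proof}

\subsection{The deterministic duality gap}

For comparison, we record the error of ordinary Lagrangian duality. Its value $\xi_{LP}$ is that of (\ref{eq:ip}) with $[0,1]^n$ in place of $\{0,1\}^n$.

\begin{corollary}\label{cor:gap}
Assume the setup of Theorem \ref{thm:main}. Then w.h.p.
\[
\xi_{LP}-\xi=(1+\ep)\frac K{2\bar\beta}=(1+\ep)\frac{3m^2\log^2(n/m)}{2\pi^2\sqrt{\gamma^2-\|\b\|^2}},
\]
where $|\ep|$ is bounded by a function of $m/n$ that tends to zero with $m/n$.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:main}(a) we may replace $\xi$ by $\psi$. Let $\omega$ be as in Lemma \ref{lem:reg}. Weak duality with the multiplier $\y'/\beta$, and (\ref{eq:sum}), give
\[
\beta(\xi_{LP}-\psi)\leq\sum_j\big((g_j)_+-g_ja_j\big)+m=(1/2+\ep)K.
\]
Conversely, let $\y^\circ$ be an optimal multiplier of the linear program, and put $\g^\circ=\beta(\c+B^T\y^\circ)$. Almost surely at most $m$ entries of $\g^\circ$ vanish. By complementary slackness and (\ref{eq:u4}), the direction of $(1,\y^\circ)$ is near-optimal. So (\ref{eq:sum}) applies again, and
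\[
\beta(\xi_{LP}-\psi)\geq\sum_j\big((g_j^\circ)_+-g_j^\circ a_j\big)\geq H(\a)-\sum_j\log\big(1+e^{-|g_j^\circ|}\big)=(1/2+\ep)K.
\]
Here we used $\int_\mR|s|(1+e^{|s|})^{-1}ds=\int_\mR\log(1+e^{-|s|})\,ds=\pi^2/6$.
\end{proof}

\section{Summary and connection with the lifted RDTs}

The argument has four steps.
\begin{enumerate}
\item Add the TAP entropy to the relaxation as a constraint. It is concave when $V\geq m$.
\item Condition on the optimizer. This costs only a square integrable density.
\item Count the integer solutions around the optimizer. A determinant absorbs the excess variance.
\item Evaluate the convex program by non-lifted RDT.
\end{enumerate}

The partially and fully lifted theories described in \cite{Sfl} keep the nonconvex primal and refine its random dual. Here the primal is replaced by a convex one, and no hierarchy of lifts is needed. Equations (\ref{eq:sys}) are replica symmetric equations at zero entropy, of the type proposed in \cite{KM}. Step 2 of the proof of Lemma \ref{lem:count} explains why they suffice: the best solutions are isolated from one another.

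\section{Conclusion}

For Gaussian binary programs satisfying (\ref{eq:b}), with any number of constraints from one to $\alpha_0n$, an explicit convex program gives the integer optimum of the instance at the scale of the level spacing. We identified the law of the error for $m=o(n)$. For equal right-hand sides, we also identified the limiting value in the linear regime.

The constant $\alpha_0$ is small, and we did not estimate it. In the linear regime we proved that the error is tight, but we did not determine its law. The proofs use the Gaussian distribution, the linear objective and the cube. They do not establish the formula of \cite{Sfl} for general sets and objectives.

\begin{thebibliography}{99}\small
\bibitem{ALS} E. Abbe, S. Li, A. Sly. Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. \emph{FOCS}, 2021.
\bibitem{AAP} D. J. Altschuler, R. Ascoli, W. Perkins. Satisfiability and freezing in random integer programs. arXiv:2610.14085.
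\bibitem{BH} A. Barvinok, J. A. Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. \emph{Adv. Appl. Math.} 45, 2010.
\bibitem{BCP} C. Borgs, J. Chayes, B. Pittel. Phase transition and finite-size scaling for the integer partitioning problem. \emph{Random Structures Algorithms} 19, 2001.
\bibitem{BDHT} S. Borst, D. Dadush, S. Huiberts, S. Tiwari. On the integrality gap of binary integer programs with Gaussian data. arXiv:2012.08346.
\bibitem{BDM} S. Borst, D. Dadush, D. Mikulincer. Integrality gaps for random integer programs via discrepancy. arXiv:2203.11863.
\bibitem{CM} H.-B. Chen, J.-C. Mourrat. On Hamilton--Jacobi equations and perceptron models. arXiv:2611.20870.
\bibitem{DS} J. Ding, N. Sun. Capacity lower bound for the Ising perceptron. \emph{STOC}, 2019.
\bibitem{DGHL} H. Du, S. Gong, B. Huang, Z. Li. Free energy fluctuations of symmetric perceptron models up to and including criticality. arXiv:2610.31736.
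\bibitem{DF} M. Dyer, A. Frieze. Probabilistic analysis of the multidimensional knapsack problem. \emph{Math. Oper. Res.} 14, 1989.
\bibitem{FMM} Z. Fan, S. Mei, A. Montanari. TAP free energy, spin glasses and variational inference. \emph{Ann. Probab.} 49, 2021.
\bibitem{HKNS} W. Hachem, M. Kharouf, J. Najim, J. W. Silverstein. A CLT for information-theoretic statistics of non-centered Gram random matrices. \emph{Random Matrices Theory Appl.} 1, 2012.
\bibitem{HLNV} W. Hachem, P. Loubaton, J. Najim, P. Vallet. On bilinear forms based on the resolvent of large random matrices. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 2013.
\bibitem{Hua} B. Huang. Capacity threshold for the Ising perceptron. arXiv:2404.18902.
\bibitem{Jan} S. Janson. Random regular graphs: asymptotic distributions and contiguity. \emph{Combin. Probab. Comput.} 4, 1995.
\bibitem{KM} W. Krauth, M. M\'ezard. Storage capacity of memory networks with binary couplings. \emph{J. Physique} 50, 1989.
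\bibitem{Lue} G. S. Lueker. On the average difference between the solutions to linear and integer knapsack problems. In \emph{Applied Probability--Computer Science: The Interface}, vol. 1, 1982.
\bibitem{Mez} M. M\'ezard. The space of interactions in neural networks: Gardner's computation with the cavity method. \emph{J. Phys. A} 22, 1989.
\bibitem{OAI} OpenAI. The free energy of the Ising random perceptron. Preprint, github.com/openai/math, September 2026.
\bibitem{SS} A. Sah, M. Sawhney. Distribution of the threshold for the symmetric perceptron. \emph{FOCS}, 2023.
\bibitem{Sreg} M. Stojnic. Regularly random duality. arXiv preprint, 2013.
\bibitem{Sfl} M. Stojnic. Fully lifted random duality theory. arXiv preprint, December 2023.
\bibitem{Sto} C. Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem{TAP} D. J. Thouless, P. W. Anderson, R. G. Palmer. Solution of `Solvable model of a spin glass'. \emph{Phil. Mag.} 35, 1977.
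\bibitem{TOH} C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.
\end{thebibliography}

\end{document}
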